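\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{mainresult}{Main Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mag}{\mathrm{Mag}}
\newcommand{\Div}{\mathrm{Div}}

\title{Spread, Magnitude and a Sharp Criterion\\ for the Local Flatness of Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{spread} of a data set is a sum of weights, and on a homogeneous space these weights solve the linear equation that defines \emph{magnitude}. We show that the error in this equation detects local flatness. Take a compactly supported probability measure on $\R^m$, and a range of scales of logarithmic length $L$ on which the mean error is $\bar\eta$. The proportion of points and scales at which the measure is not $\eps$-close to Lebesgue measure on a plane is $O(\min\{1,\,m/\ln(3/\bar\eta)+m/L\})$. The constant depends only on $\eps$ and the doubling constant of the support, and the order is optimal for fixed $\eps\le1/5$. Conversely, local flatness makes the error small.

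Using also the displacement of the data under kernel smoothing, we obtain a polynomial bound that depends on the doubling constant but not on $m$. Both statistics can be estimated from any random sample that is large compared with the spread. We also deduce that spread and magnitude are never asymptotically equivalent for an Ahlfors regular measure of non-integer dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

Willerton defined the spread of a metric space as an easily computed companion to Leinster's magnitude, and showed that the two agree on homogeneous spaces \cite{Willerton,Leinster}. Dunne proposed the growth rate of the spread as an estimator of intrinsic dimension, and justified it for data that are assumed to lie on a manifold \cite{Dunne}. The growth rate does not test that assumption: in Willerton's computations it also has long plateaus on the Cantor set and the Koch curve.

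This paper works in the opposite direction. We assume no manifold, density or dimension, and show that the weights which make up the spread already reveal whether the data resemble a plane at most points and scales. We also determine exactly how the accuracy needed for this grows with the ambient dimension.

\subsection{Spread Weights and the Magnitude Equation}

Throughout, $\mu$ is a Borel probability measure on $\R^m$ with compact support $X$. A finite data set is given its uniform measure. For $t>0$ put
\[
u_t(x)=\int e^{-t|x-y|}\dee\mu(y),\qquad \dee w_t=\frac{\dee\mu}{u_t},\qquad \sigma(t)=w_t(X).
\]
Then $\sigma(t)$ is the spread, and $\mathcal G\sigma(t)=t\sigma'(t)/\sigma(t)$ is the instantaneous spread dimension. The magnitude of a finite set is the total mass of a \emph{weighting}, that is, a signed measure $w$ with $\int e^{-t|x-y|}\dee w(y)=1$ for all $x\in X$. We measure how far $w_t$ is from being a weighting.

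\begin{defn}
Let $h_t(x)=\int e^{-t|x-y|}\dee w_t(y)$. The \emph{defect} of $\mu$ at scale $t$ is
\[
\eta(t)=\int|h_t-1|\dee\mu .
\]
\end{defn}

Since $\int h_t\dee\mu=1$, we have $0\le\eta\le2$. For a finite set, $\eta$ needs only the distance matrix, and costs one matrix--vector product more than the spread.

\begin{defn}
For $x\in X$ let $P_t(x,\mathrm dy)=e^{-t|x-y|}\mu(\mathrm dy)/u_t(x)$. The \emph{view} $p_{x,t}$ is the distribution of $z=t(y-x)$ when $y$ has distribution $P_t(x,\cdot)$. Put
\[
g(x,t)=\int|z|\dee p_{x,t},\qquad b(x,t)=\int z\dee p_{x,t},\qquad
\beta(t)=\int\min\{1,|b(x,t)|^2\}\dee\mu(x).
\]
We call $g$ the \emph{local spread dimension} and $\beta$ the \emph{drift}.
\end{defn}

Differentiation gives $g=-t\,\partial_t\ln u_t$, so that $\mathcal G\sigma(t)=\sigma(t)^{-1}\int g(x,t)\dee w_t(x)$. The vector $b(x,t)/t$ is the displacement of $x$ under kernel smoothing, a soft form of the nearest neighbour smoothing used in \cite[Section 4]{Dunne}.

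\subsection{Local Flatness and the Manifold Hypothesis}

For a linear subspace $V\subset\R^m$ of dimension $n$, let $\lambda_V$ be the probability measure on $V$ with density proportional to $e^{-|z|}$. This is the view from a point of an $n$-plane. For $n=0$ it is a point mass. Recall that the Wasserstein distance $W_1(p,p')$ is the supremum of $\int f\dee(p-p')$ over $1$-Lipschitz functions $f$.

\begin{defn}
Let $\alpha(x,t)=\min_V W_1(p_{x,t},\lambda_V)$, where $V$ ranges over subspaces of all dimensions. The pair $(x,t)$ is \emph{$\eps$-flat} if $\alpha(x,t)\le\eps$.
\end{defn}

This is a variant of Tolsa's $\alpha$-numbers \cite{TolsaAlpha}. At a flat pair the data lie near a plane and also fill it evenly. Since $\int|z|\dee\lambda_V=\dim V$, a minimising $V$ satisfies
\begin{equation}\label{eq:integer}
|g(x,t)-\dim V|\le\alpha(x,t),
\end{equation}
so when $\alpha<1/2$ the dimension of the plane is found by rounding $g$.

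A \emph{window} is an interval $I=[t_0,t_1]$ with $0<t_0<t_1$, and its \emph{length} is $L=\ln(t_1/t_0)$. A bar denotes the average over $I$ with respect to $\mathrm dt/(Lt)$. The proportion of pairs that are not $\eps$-flat is
\[
\pi_I(\eps)=\frac1L\int_I\mu\{x:\alpha(x,t)>\eps\}\frac{\mathrm dt}{t}.
\]
Smallness of $\pi_I(\eps)$ is the local form of the manifold hypothesis that we study. It allows the dimension to vary with position and scale, as it does for Willerton's long thin grids \cite[Section 4.2]{Willerton}. It does not assert that $X$ is a manifold.

For $D\ge2$, we say that $X$ is \emph{$D$-doubling} if each set $X\cap B(x,2r)$ with $x\in X$ is covered by $D$ closed balls of radius $r$ centred in $X$. This always holds with $D=5^m$, but for intrinsically low-dimensional data $D$ can be much smaller.

\begin{mainresult}
For each $D$ there is a constant $C$ with the following properties. Let $X\subset\R^m$ be $D$-doubling, let $I$ be a window of length $L$, and let $0<\eps\le1/2$.
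\begin{enumerate}
\item[(i)] The defect alone controls flatness:
\[
\pi_I(\eps)\le\eps^{-C}\Big(\frac{m}{\ln(3/\bar\eta)}+\frac mL\Big),
\]
where the first term is zero if $\bar\eta=0$.
\item[(ii)] The defect and the drift together control flatness independently of $m$:
\[
\pi_I(\eps)\le\eps^{-C}\Big(\bar\eta^{1/96}+\bar\beta+\frac1L\Big).
\]
\item[(iii)] Conversely, $\eta(t)+\beta(t)\le C\big(\int\alpha(x,t)\dee\mu(x)\big)^{1/4}$ for every $t$.
\end{enumerate}
Moreover, (i) is optimal in $m$, $\bar\eta$ and $L$ simultaneously. For fixed $D$ and $\eps\le1/5$, and for $0<\delta\le1$, the supremum of $\pi_I(\eps)$ subject to $\bar\eta\le\delta$ is of order $\min\{1,\,m/\ln(3/\delta)+m/L\}$.
\end{mainresult}

So the defect does certify local flatness, but in the worst case it must be exponentially small in the \emph{ambient} dimension to do so. The drift removes this cost. The constants are effective, though we have not tried to make them small enough for practical calibration.

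Parts (i)--(iii) are proved in Sections \ref{sec:defect}--\ref{sec:flat}, and optimality in Section \ref{sec:examples}. In Section \ref{sec:magnitude} we characterise the Ahlfors regular measures whose spread agrees with maximum diversity in the logarithmic mean. Section \ref{sec:samples} treats random samples.

\begin{rem}
The closest earlier results are in geometric measure theory. Marstrand showed that if $\mu(B(x,r))=r^\kappa$ for all $x$ in the support and all $r$, then $\kappa$ is an integer \cite{Marstrand}, and Preiss developed the structure theory of such measures \cite{Preiss}; see also Pigati's recent proof of Preiss's theorem \cite{Pigati}. Tolsa proved that they are uniformly rectifiable \cite{Tolsa}. When $\mu(B(x,r))$ is merely independent of $x$, the support is an analytic variety \cite{KP} and the measure is locally uniformly rectifiable \cite{Nimer}. Approximate density conditions characterise uniform rectifiability among Ahlfors regular measures of a given integer dimension \cite{Tolsa,CGLT}, by arguments that use compactness.

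The Main Result needs no exact identity, prescribed dimension or regularity of $\mu$, applies directly to finite sets, and gives the optimal rate. Its proof does not use the theorems above. It does borrow their device of expanding a smooth potential along the support, as in \cite[Lemma 3.2]{Tolsa}. A qualitative use of asymptotic orthogonality in finite dimensions appears in \cite[Lemma 3.1]{Pigati}.
\end{rem}

\begin{rem}
Fefferman, Mitter and Narayanan \cite{FMN}, and more recently Choi \cite{Choi}, test whether data lie near a smooth manifold by searching for one or verifying one. That is a different property from ours, since a fractal can lie inside a smooth manifold. Huntsman has experimented with spread weights as a substitute for a weighting \cite{Huntsman}.
\end{rem}

\section{The Defect and Neighbouring Points}\label{sec:defect}

In this section we show that a small defect forces neighbouring points to have nearly the same $u_t$ and $g$. In Sections \ref{sec:defect}--\ref{sec:flat}, the letters $C$ and $c$ denote positive constants that depend only on $D$ and may change from line to line. Numbered constants are fixed. We put $d=\log_2D$. Parts (i) and (ii) are trivial if $L<1$, so in these sections we assume $L\ge1$.

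Write $\E_t$ for expectation when $x$ has distribution $\mu$, the point $y$ has distribution $P_t(x,\cdot)$, and $z=t(y-x)$. The marginal distribution of $y$ is $h_t\mu$. Put
\[
\Delta_s=\ln u_s(y)-\ln u_s(x).
\]
The triangle inequality gives $|\Delta_s|\le s|x-y|$.

\begin{lem}\label{lem:cover}
If $s\le t$ and $y\in X$, then $\int e^{-s|x-y|}\dee w_t(x)\le C(t/s)^d$. Consequently $h_t\le C$ on $X$, and for every measurable $f\ge0$,
\begin{equation}\label{eq:transport}
\int\frac{u_s}{u_t}\dee\mu\le C(t/s)^d,\qquad
\E_t\big[e^{|z|/2}f(y)\big]\le C\int f\dee\mu .
\end{equation}
\end{lem}

\begin{proof}
If $Q$ is a ball of radius $1/t$, then $u_t\ge e^{-2}\mu(Q)$ on $Q$, and so $w_t(Q)\le e^2$. For $j\ge1$, the set $X\cap B(y,j/s)$ is covered by $D(jt/s)^d$ such balls. The integral is therefore at most $\sum_{j\ge1}e^{1-j}e^2D(jt/s)^d$. The two inequalities in (\ref{eq:transport}) follow from Fubini's Theorem, taking $s=t/2$ for the second.
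\end{proof}

In particular, each moment of $|z|$ under $\E_t$ is bounded in terms of $D$.

\begin{lem}\label{lem:liouville}
We have $\eta(t)\le2\,\E_t(1-e^{-\Delta_t})_+$ and $\E_t|\Delta_t|\le C\eta(t)^{1/6}$.
\end{lem}

\begin{proof}
Note that $\int e^{-\Delta_t}P_t(x,\mathrm dy)=h_t(x)$. Hence $\E_te^{-\Delta_t}=1$, and
\[
\eta(t)\le\E_t|e^{-\Delta_t}-1|=2\,\E_t(1-e^{-\Delta_t})_+ .
\]
For $0<r\le1$ let $\phi=\ln(u_{rt}/u_t)\ge0$. By (\ref{eq:transport}) we have $\int e^\phi\dee\mu\le Cr^{-d}$, so $\|\phi\|_{L^2(\mu)}\le C\ln(e/r)$. Since $h_t\le C$, we also have $\|h_t-1\|_{L^2(\mu)}\le C\eta(t)^{1/2}$. Now $\Delta_t=\Delta_{rt}-\phi(y)+\phi(x)$, and therefore
\[
\E_t\Delta_t=\E_t\Delta_{rt}-\int\phi\,(h_t-1)\dee\mu\le Cr+C\ln(e/r)\eta(t)^{1/2}.
\]
Take $r=\eta(t)/2$, or let $r\to0$ if $\eta(t)=0$. This gives
\[
\E_t\big[e^{-\Delta_t}-1+\Delta_t\big]=\E_t\Delta_t\le C\eta(t)^{1/3}.
\]
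The result follows from the inequality $e^{-v}-1+v\ge\frac13\min\{v^2,|v|\}$ and Cauchy--Schwarz.
\end{proof}

It is convenient to collect all powers of the defect into the single bounded function
\[
\zeta(t)=\max_{t/e\le s\le t}\eta(s)^{1/48}.
\]

\begin{lem}\label{lem:zeta}
We have $\int_{et_0}^{t_1}\zeta(t)\dee t/t\le CL\bar\eta^{1/96}$.
\end{lem}

\begin{proof}
Differentiating gives $|t\,\partial_th_t(y)|\le\int(|z|+g(x,t))e^{-|z|}\dee w_t(x)$. The $\mu$-integral of the right hand side is $2\,\E_t|z|\le C$. Thus $\eta$ is a $C$-Lipschitz function of $\ln t$ with values in $[0,2]$, which implies $\zeta(t)^{96}\le C\int_{t/e}^t\eta(s)\dee s/s$. Integrate this in $t$ and apply H\"older's inequality.
\end{proof}

Next, define
\[
M(x,t)=\int(1+|z|)^2\dee p_{x,t},\qquad
\Theta_s(x,y)=|\Delta_s|+|g(y,s)-g(x,s)|.
\]
Since $t\,\partial_tg$ is $g$ minus the variance of $|z|$ under $p_{x,t}$, we have
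\begin{equation}\label{eq:M}
1+g\le M,\qquad |t\,\partial_tg|\le M,\qquad \int M(x,t)\dee\mu(x)\le C.
\end{equation}

\begin{lem}\label{lem:neighbours}
There is a constant $C_0\ge1$ such that, for all $s\le t$,
\[
\int_{\{M(\cdot,t)>C_0\}}M(x,t)\dee\mu(x)\le C\zeta(t),\qquad
\E_t\Theta_s\le C(t/s)^d\zeta(s).
\]
\end{lem}

\begin{proof}
We have $P_t(x,\mathrm dy)=e^{-|z|}e^{\Delta_t}w_t(\mathrm dy)$. By Lemma \ref{lem:cover}, the points $y$ with $\Delta_t\le1$ contribute at most a constant to $M(x,t)$. Choose $C_0\ge1$ to be at least twice this constant. Where $M>C_0$, the other points contribute at least half of $M$. By Cauchy--Schwarz and Lemma \ref{lem:liouville}, the first integral is at most
\[
2\,\E_t\big[(1+|z|)^2\mathbf 1_{\Delta_t>1}\big]\le C(\E_t|\Delta_t|)^{1/2}\le C\zeta(t).
\]

For the second claim, note that $P_t(x,\mathrm dy)\le\frac{u_s(x)}{u_t(x)}P_s(x,\mathrm dy)$, and that $|\Delta_s|\le|z|$. Splitting according to whether $u_s(x)/u_t(x)\le R$, and using (\ref{eq:transport}), gives
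\[
\E_t|\Delta_s|\le R\,\E_s|\Delta_s|+C\big((t/s)^d/R\big)^{1/2}.
\]
With $R=\eta(s)^{-1/12}$, or $R\to\infty$ if $\eta(s)=0$, we obtain
\begin{equation}\label{eq:cross}
\E_t|\Delta_s|\le C(t/s)^d\eta(s)^{1/24}.
\end{equation}
Let $0<\theta\le1$ and $s'=se^{-\theta}$. Since $\ln u_{s'}-\ln u_s=\int_{s'}^sg(\cdot,r)\dee r/r$, it follows from (\ref{eq:M}) that
\[
|g(y,s)-g(x,s)|\le\frac{|\Delta_s|+|\Delta_{s'}|}{\theta}+\int_{s'}^s\big(M(x,r)+M(y,r)\big)\frac{\mathrm dr}r .
\]
By (\ref{eq:transport}), (\ref{eq:M}) and (\ref{eq:cross}), its $\E_t$-expectation is at most $C(t/s)^d\zeta(s)^2/\theta+C\theta$. Take $\theta=\zeta(s)/2$, or let $\theta\to0$ if $\zeta(s)=0$.
\end{proof}

\section{Bounding the Drift by the Defect}\label{sec:drift}

We now show that, when the defect is small, the vectors $b(x,t)$ at well separated scales are almost orthogonal. There is room for only $m$ such directions, and this is the one place where the ambient dimension enters.

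The kernel $e^{-|z|}$ is not smooth at the origin, so we use the following modification. Put
\[
\psi_s=\ln\big(u_s\,(1+g(\cdot,s))\big),\qquad
a=\frac{b}{1+g},\qquad
A(x,s)=\int\frac{zz^T}{|z|}\dee p_{x,s},
\]
where the integrand is zero at $z=0$. The matrix $A$ is positive semidefinite with trace $g$, and $|a|^2\le\min\{1,|b|^2\}$.

\begin{lem}\label{lem:taylor}
For $x,y\in X$, let $v=s(y-x)$. With $a$, $A$ and $g$ evaluated at $(x,s)$,
\begin{align}
|\psi_s(y)-\psi_s(x)-a\cdot v|&\le|v|^2,\label{eq:T1}\\
\Big|a(y,s)-a-\Big(\frac{A-\Id}{1+g}-aa^T\Big)v\Big|&\le5|v|^2.\label{eq:T2}
\end{align}
\end{lem}

\begin{proof}
By scaling, take $s=1$. Let $K(z)=(1+|z|)e^{-|z|}$ and $U(x)=\int K(y-x)\dee\mu(y)$. Then $\psi_1=\ln U$, and this formula defines $\psi_1$ on all of $\R^m$. We have
\[
\nabla K=-ze^{-|z|},\qquad \nabla^2K=e^{-|z|}\Big(\frac{zz^T}{|z|}-\Id\Big).
\]
Both are bounded by $K$, in Euclidean and operator norm respectively. The map $z\mapsto zz^T/|z|$ is $3$-Lipschitz. Hence $\nabla^2K$ is Lipschitz, and along any line its derivative has norm at most $4K$ almost everywhere. Integrating, the same three bounds hold with $U$ in place of $K$. Therefore
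\[
\nabla\psi_1=a,\qquad
\nabla^2\psi_1=\frac{\nabla^2U}{U}-aa^T=\frac{A-\Id}{1+g}-aa^T,
\]
where $\nabla^2\psi_1$ has norm at most $2$ and Lipschitz constant at most $4+1+4=9$. Both inequalities now follow from Taylor's Theorem.
\end{proof}

\begin{thm}\label{thm:drift}
If $X\subset\R^m$ is $D$-doubling, then on any window of length $L\ge1$,
\[
\bar\beta\le C\Big(\frac m{\ln(3/\bar\eta)}+\frac mL\Big).
\]
\end{thm}

\begin{proof}
Let $J$ be a window of length at most $\ell$. Fix $x\in X$, and put
\[
S=\{t\in J:M(x,t)\le C_0\},\qquad
\mathcal E(x,s,t)=\int\Theta_s(x,y)\,P_t(x,\mathrm dy).
\]
Let $s\le t$ belong to $S$. Since $|\psi_s(y)-\psi_s(x)|\le\Theta_s$, integrating (\ref{eq:T1}) against $P_t(x,\mathrm dy)$ gives
\[
\frac st\,|a(x,s)\cdot b(x,t)|\le C_0\frac{s^2}{t^2}+\mathcal E(x,s,t).
\]
The symmetric kernel $\Gamma(s,t)=a(x,s)\cdot a(x,t)$ is bounded by $1$, so
\begin{equation}\label{eq:gram}
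|\Gamma(s,t)|\le C_0\frac st+\min\{1,e^\ell\mathcal E(x,s,t)\}\qquad(s\le t).
\end{equation}
Consider the integral operator with kernel $\Gamma$ on $L^2(S,\mathrm dt/t)$. It equals $T^*T$, where $Tf=\int_Sf(t)a(x,t)\dee t/t\in\R^m$. It is therefore positive semidefinite of rank at most $m$, and its trace is at most $m$ times its norm.

Extended symmetrically, the first term of (\ref{eq:gram}) is a convolution kernel in $\ln t$, of operator norm at most $2C_0$. We bound the second term by its Hilbert--Schmidt norm, and use $\sqrt v\le1+v$. The result is
\[
\int_S|a(x,t)|^2\frac{\mathrm dt}t
\le m\Big(2C_0+1+2e^\ell\iint_{s,t\in J,\ s\le t}\mathcal E(x,s,t)\frac{\mathrm ds}s\frac{\mathrm dt}t\Big).
\]
On $S$ we have $|b|\le C_0|a|$. Integrate over $x$, and use Lemma \ref{lem:neighbours} both for $\mathcal E$ and for the scales outside $S$. Since $\ell\le e^\ell$, we obtain
\[
\int_J\beta(t)\frac{\mathrm dt}t\le Cm\Big(1+e^{(d+2)\ell}\int_J\zeta(s)\frac{\mathrm ds}s\Big).
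\]
Divide $[et_0,t_1]$ into at most $L/\ell+1$ such windows, and use $\beta\le1$ on $[t_0,et_0]$. By Lemma \ref{lem:zeta},
\[
\bar\beta\le Cm\Big(\frac1\ell+\frac1L+e^{(d+2)\ell}\bar\eta^{1/96}\Big).
\]
If $\bar\eta=0$, take $\ell=L$. Otherwise take $\ell=\ln(3/\bar\eta)/(192(d+2))$. The last term in the bracket is then $(3\bar\eta)^{1/192}\le C/\ln(3/\bar\eta)$.
\end{proof}

\section{The Flatness Theorems}\label{sec:flat}

Fix $0<\xi\le\xi_0$, where $\xi_0<1/4$ is a sufficiently small constant depending on $D$. The \emph{size} of a set of pairs $(x,t)$ will mean its measure under $\mu\otimes\mathrm dt/t$. Put
\[
\mathcal R=1+L(\bar\beta+\bar\eta^{1/96}).
\]
By Lemma \ref{lem:zeta} and the boundedness of $\zeta$, we have $\int_I(\beta+\zeta)\dee t/t\le C\mathcal R$.

\subsection{The Local Spread Dimension}

A small drift forces the approximate rank of $A(x,t)$ to decrease as $t$ grows. As the rank is a bounded integer, it must usually stay constant, and then $A$ is close to a projection.

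\begin{lem}\label{lem:thin}
There is a constant $C_2$ with the following property. Call $(x,t)$ \emph{thin} if $M(x,t)\le C_0$ and there is a subspace $V$ with
\[
\int\dist(z,V)\dee p_{x,t}\le\xi^2,\qquad |g(x,t)-\dim V|\le C_2\xi .
\]
Then the pairs in $X\times I$ that are not thin have size at most $\xi^{-C}\mathcal R$.
\end{lem}

\begin{proof}
Let $\rho=\xi^3$. We may assume $L>2\ln(1/\rho)$, since otherwise the claim is trivial. For $s\in[t_0,\rho t_1]$ put $t=s/\rho$, and call $(x,s)$ \emph{quiet} if
\[
M(x,s),\,M(x,t)\le C_0,\qquad |a(x,s)|\le\rho^2,\qquad \int|a(y,s)|\,P_t(x,\mathrm dy)\le\rho^2 .
\]
By Lemma \ref{lem:neighbours}, (\ref{eq:transport}) and Chebyshev's inequality, this fails on a set of $\mu$-measure at most $C(\zeta(s)+\zeta(t)+\rho^{-4}\beta(s))$. So the pairs that are not quiet have size at most $C\rho^{-4}\mathcal R$.

Suppose that $(x,s)$ is quiet, and write $A_s=A(x,s)$ and $A_t=A(x,t)$. Taking $v=\rho z$ in (\ref{eq:T2}) gives
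\[
\frac{|(A_s-\Id)z|}{1+g(x,s)}\le|a(x,s)|^2|z|+5\rho|z|^2+\frac{|a(x,s)|+|a(y,s)|}{\rho}.
\]
Integrating against $P_t(x,\mathrm dy)$, and using the definition of $A_t$, we find a constant $C_1$ such that
\begin{equation}\label{eq:key}
\|(A_s-\Id)A_t\|\le\int|(A_s-\Id)z|\dee p_{x,t}\le C_1\rho .
\end{equation}
We take $\xi_0\le1/(2C_1)$.

Let $k(x,r)$ be the number of eigenvalues of $A(x,r)$ exceeding $\xi$ if $M(x,r)\le C_0$, and let $k(x,r)=0$ otherwise. Then $0\le k\le C_0/\xi$. A vector $v$ in the span of the $k(x,t)$ leading eigenvectors of $A_t$ has the form $A_tv'$ with $|v'|\le|v|/\xi$. By (\ref{eq:key}), it satisfies $|(A_s-\Id)v|\le\xi|v|$. The min--max principle, applied to $(A_s-\Id)^2$, now gives
\begin{equation}\label{eq:rank}
k(x,t)\le\#\{\text{eigenvalues of }A_s\text{ in }[1-\xi,1+\xi]\}\le k(x,s).
\end{equation}

Call $(x,s)$ \emph{steady} if it is quiet and $k(x,s)=k(x,s/\rho)$. In that case (\ref{eq:rank}) shows that $A_s$ has $k(x,s)$ eigenvalues in $[1-\xi,1+\xi]$, and that the others lie in $[0,\xi]$. It also shows that, for every pair,
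\[
\mathbf 1_{\text{not steady}}\le k(x,s)-k(x,s/\rho)+(1+C_0/\xi)\mathbf 1_{\text{not quiet}}.
\]
On integrating over $s\in[t_0,\rho t_1]$, the difference telescopes and contributes at most $(C_0/\xi)\ln(1/\rho)$. So the pairs that are not steady have size at most $\xi^{-C}\mathcal R$.

It remains to show that $(x,t)$ is thin when $t\in[t_0/\rho,\rho t_1]$ and both $(x,\rho t)$ and $(x,t)$ are steady; the other scales have total length $2\ln(1/\rho)$. Let $n=k(x,\rho t)=k(x,t)$, and let $V$ be the span of the $n$ leading eigenvectors of $A_{\rho t}$. Then $|(A_{\rho t}-\Id)z|\ge\frac12\dist(z,V)$, and so (\ref{eq:key}) gives
\[
\int\dist(z,V)\dee p_{x,t}\le2C_1\rho\le\xi^2 .
\]
The compression of $A_t$ to $V^\perp$ has trace $\int\dist(z,V)^2/|z|\dee p_{x,t}\le\xi^2$. This bounds the sum of the $m-n$ smallest eigenvalues of $A_t$. Its other $n$ eigenvalues lie in $[1-\xi,1+\xi]$. Hence $n\le2C_0$ and $|g(x,t)-n|\le n\xi+\xi^2$, so we may take $C_2=2C_0+1$.
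\end{proof}

\subsection{Comparison with Lebesgue Measure}

A thin view lies near a plane. To show that it fills the plane evenly we use positive definiteness, the property on which magnitude is built. For finite signed measures put
\[
\langle\nu,\nu'\rangle_t=\iint e^{-t|x-y|}\dee\nu(x)\dee\nu'(y).
\]
Then $\langle\nu,\nu\rangle_t\ge0$, because $e^{-|z|}$ has a positive Fourier transform.

Let $\tau=\xi^{-1/2}$, and define
\begin{align*}
F(y,t)&=\int_t^{\tau t}M(y,r)\,\mathbf 1_{(y,r)\text{ not thin}}\frac{\mathrm dr}r,\\
H(x,t)&=\int\big(\Theta_t(x,y)+F(y,t)\big)P_t(x,\mathrm dy).
\end{align*}

\begin{lem}\label{lem:fill}
If $(x,t)$ is thin and $H(x,t)\le\xi^2$, then $\alpha(x,t)\le C_3\xi^{1/4}$ for a constant $C_3$.
\end{lem}

\begin{proof}
Let $V$ be the subspace given by thinness, and write $n=\dim V\le C$ and $p=p_{x,t}$. We identify $y$ with $z=t(y-x)$. Let $G$ be the set of $y\in X$ with
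\[
\Theta_t(x,y)+F(y,t)\le\xi\qquad\text{and}\qquad\dist(z,V)\le\xi .
\]
By Markov's inequality, $p(G)\ge1-2\xi$.

Fix $y\in G$. The image of $[t,\tau t]$ under the continuously differentiable map $r\mapsto g(y,r)$ is an interval. It contains $g(y,t)$, which is within $(C_2+1)\xi$ of $n$. The thin scales are mapped to within $C_2\xi$ of $\Z$. By (\ref{eq:M}), the image of the other scales has Lebesgue measure at most $F(y,t)\le\xi$. For small $\xi_0$, it follows that the whole interval lies within $(C_2+3)\xi$ of $n$. Integrating $g=-r\,\partial_r\ln u_r$, we obtain
\begin{equation}\label{eq:gauge}
\frac{u_{\tau t}(y)}{u_t(x)}\le e^\xi\tau^{-n+C\xi}\le(1+C\sqrt\xi)\,\tau^{-n}\qquad(y\in G).
\end{equation}

Put $\nu=e^{|z|}p$ and $\lambda=e^{|z|}\lambda_V$. The left hand side of (\ref{eq:gauge}) equals $\int e^{-\tau|z-z'|}\dee\nu(z')$. As $\lambda$ is a multiple of Lebesgue measure on $V$, for all $z\in\R^m$ and $r>0$ we have
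\begin{equation}\label{eq:plane}
e^{-r\,\dist(z,V)}r^{-n}\le\int e^{-r|z-z'|}\dee\lambda(z')\le r^{-n}.
\end{equation}

Let $f:\R^m\to[\frac12,1]$ be $1$-Lipschitz, and let $\phi=(fe^{-|z|})^{1/2}$. Define
\[
\nu_1=\phi\,\nu|_G,\qquad\nu_2=\phi\,\lambda,\qquad Q=\int_Gf\dee p,\qquad Q'=\int f\dee\lambda_V .
\]
Since $2\phi(z)\phi(z')\le\phi(z)^2+\phi(z')^2$, the bounds (\ref{eq:gauge}) and (\ref{eq:plane}) give
\[
\tau^n\langle\nu_1,\nu_1\rangle_\tau\le(1+C\sqrt\xi)Q,\qquad
\tau^n\langle\nu_2,\nu_2\rangle_\tau\le Q'.
\]
The function $\ln\phi$ is $2$-Lipschitz, so $\phi(z')\ge\phi(z)e^{-2|z-z'|}$. By (\ref{eq:plane}) with $r=\tau+2$,
\[
\tau^n\langle\nu_1,\nu_2\rangle_\tau\ge\Big(\frac\tau{\tau+2}\Big)^ne^{-(\tau+2)\xi}Q\ge(1-C\sqrt\xi)Q .
\]
Expanding $\langle\nu_1-\nu_2,\nu_1-\nu_2\rangle_\tau\ge0$ now gives $Q\le Q'+C\sqrt\xi$. Hence $\int f\dee(p-\lambda_V)\le C\sqrt\xi$. Applying this to $\frac32-f$ as well, we obtain
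\[
\Big|\int f\dee(p-\lambda_V)\Big|\le C\sqrt\xi .
\]

Finally, let $f$ be any $1$-Lipschitz function with $f(0)=0$, and let $f_R$ be its truncation to $[-R,R]$, where $R\ge1$. The last estimate applies to $\frac34+f_R/(4R)$. Also $|f-f_R|\le|z|^2/R$, and both $p$ and $\lambda_V$ have second moment at most $C$. Therefore $W_1(p,\lambda_V)\le CR\sqrt\xi+C/R$, and we take $R=\xi^{-1/4}$.
\end{proof}

We can now prove parts (i) and (ii) of the Main Result.

\begin{thm}\label{thm:flat}
If $X\subset\R^m$ is $D$-doubling and $0<\eps\le1/2$, then
\[
\pi_I(\eps)\le\eps^{-C}\Big(\bar\eta^{1/96}+\bar\beta+\frac1L\Big)
\quad\text{and}\quad
\pi_I(\eps)\le\eps^{-C}\Big(\frac m{\ln(3/\bar\eta)}+\frac mL\Big).
\]
\end{thm}

\begin{proof}
Take $\xi=\min\{\xi_0,(\eps/C_3)^4\}$. The pairs with $t>t_1/\tau$ have size at most $\ln\tau$. For the other $t\in I$, (\ref{eq:transport}) and Lemma \ref{lem:neighbours} give
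\[
\int H(x,t)\dee\mu(x)\le C\zeta(t)+C\int_t^{\tau t}\big(\mu\{y:(y,r)\text{ not thin}\}+\zeta(r)\big)\frac{\mathrm dr}r .
\]
Integrate over these $t$. By Lemma \ref{lem:thin} and Markov's inequality, the pairs with $H>\xi^2$ have size at most $\xi^{-C}\mathcal R$. Lemmas \ref{lem:thin} and \ref{lem:fill} then give $L\,\pi_I(\eps)\le\xi^{-C}\mathcal R$, which is the first inequality. The second follows from Theorem \ref{thm:drift} and the bound $\bar\eta^{1/96}\le C/\ln(3/\bar\eta)$.
\end{proof}

The converse, part (iii), holds at each scale separately.

\begin{thm}\label{thm:converse}
If $X$ is $D$-doubling, then $\eta(t)+\beta(t)\le C\big(\int\alpha(x,t)\dee\mu(x)\big)^{1/4}$.
\end{thm}

\begin{proof}
Each $\lambda_V$ has mean zero, so $|b|\le\alpha$, and this bounds $\beta$. For the defect, write
\[
e^{\Delta_t}=\int e^{|z'|-|z'-z|}\dee p_{x,t}(z').
\]
The integrand is $2e^{|z|}$-Lipschitz in $z'$, and its integral against any $\lambda_V$ is at most $1$ by (\ref{eq:plane}). Hence $e^{\Delta_t}\le1+2e^{|z|}\alpha(x,t)$, and so
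\[
(1-e^{-\Delta_t})_+\le\min\{1,2e^{|z|}\alpha(x,t)\}\le\big(2e^{|z|}\alpha(x,t)\big)^{1/4}.
\]
Now apply Lemma \ref{lem:liouville}, H\"older's inequality and (\ref{eq:transport}).
\end{proof}

\section{Spread and Magnitude of Fractals}\label{sec:magnitude}

The magnitude of $X$ at scale $t$ is the supremum of $\nu(X)^2/\langle\nu,\nu\rangle_t$ over non-zero finite signed measures on $X$ \cite{Meckes}. Optimising over multiples of $\nu$, this reads
\[
\Mag(t)=\sup_\nu\big(2\nu(X)-\langle\nu,\nu\rangle_t\big).
\]
The \emph{maximum diversity} $\Div(t)$ is the same supremum over positive measures, so $\Div\le\Mag$. The next lemma strengthens Willerton's inequality $\sigma\le\Div$ \cite[Theorem 2]{Willerton}.

\begin{lem}\label{lem:gap}
We have $\langle w_t,w_t\rangle_t\le\sigma(t)$ and $\eta(t)^2\le2\big(\Div(t)-\sigma(t)\big)\langle\mu,\mu\rangle_t$.
\end{lem}

\begin{proof}
Expanding the square shows that
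\[
\iint e^{-t|x-y|}\Big(\frac1{u_t(y)}-\frac1{u_t(x)}\Big)^2\dee\mu(x)\dee\mu(y)=2\big(\sigma(t)-\langle w_t,w_t\rangle_t\big).
\]
Taking $\nu=w_t$ in the definition of $\Div$, this is at most $2(\Div(t)-\sigma(t))$. Since
\[
h_t(x)-1=\int e^{-t|x-y|}\Big(\frac1{u_t(y)}-\frac1{u_t(x)}\Big)\dee\mu(y),
\]
the bound on $\eta$ follows by Cauchy--Schwarz.
\end{proof}

\begin{rem}
If spread and magnitude agree at all scales, then $\eta\equiv0$. By Theorem \ref{thm:flat}, the pairs in $X\times(0,\infty)$ that are not $\eps$-flat then have size at most $\eps^{-C}m$. The same holds whenever $\mu(B(x,r))$ is independent of $x\in X$ for every $r$, since $u_t$ is then constant on $X$.
\end{rem}

The measure $\mu$ is \emph{Ahlfors regular} of dimension $\kappa>0$, with constant $\Lambda\ge1$, if $\Lambda^{-1}r^\kappa\le\mu(B(x,r))\le\Lambda r^\kappa$ for $x\in X$ and $0<r\le1$. Examples include compact smooth submanifolds and the standard measures on Willerton's three fractals. We say that $f(t)\to f_0$ \emph{in the logarithmic mean} if the average of $|f-f_0|$ over the window $[1,T]$ tends to zero as $T\to\infty$.

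\begin{thm}\label{thm:magnitude}
Let $\mu$ be Ahlfors regular of dimension $\kappa$ in $\R^m$, with constant $\Lambda$. The following are equivalent, with limits taken in the logarithmic mean:
\[
\text{(a) }\ \frac{\Div(t)}{\sigma(t)}\to1;\qquad
\text{(b) }\ \eta(t)\to0;\qquad
\text{(c) }\ \int\alpha(x,t)\dee\mu(x)\to0 .
\]
They hold if $\Mag(t)/\sigma(t)\to1$. They imply that $\kappa$ is an integer and that $\mathcal G\sigma(t)\to\kappa$ in the logarithmic mean. If instead $\gamma=\dist(\kappa,\Z)>0$, then
\[
\liminf_{T\to\infty}\frac1{\ln T}\int_1^T\Big(\frac{\Div(t)}{\sigma(t)}-1\Big)\frac{\mathrm dt}t\ge\exp(-m\gamma^{-C}),
\]
where $C$ depends only on $\Lambda$ and $\lceil\kappa\rceil$. The same bound holds for $\Mag$.
\end{thm}

\begin{proof}
In this proof constants depend on $\Lambda$ and $\lceil\kappa\rceil$, and $t\ge1$. Comparing masses of balls shows that $X$ is $C$-doubling, and is covered by $Ct^\kappa$ balls of radius $1/t$. It also gives $ct^{-\kappa}\le u_t\le u_{t/2}\le Ct^{-\kappa}$ on $X$. Hence $ct^\kappa\le\sigma(t)\le Ct^\kappa$ and $\alpha\le g\le M\le C$. Lemma \ref{lem:gap} becomes
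\begin{equation}\label{eq:gap}
\eta(t)^2\le C\big(\Div(t)/\sigma(t)-1\big),
\end{equation}
so (a) implies (b). Theorems \ref{thm:flat} and \ref{thm:converse} show that (b) and (c) are equivalent. The claims about $\Mag$ will follow from $\sigma\le\Div\le\Mag$.

To show that (b) implies (a), let $\nu$ be a positive measure on $X$. If $Y$ is covered by $N$ balls of radius at most $1/t$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\nu(Y)^2\le e^2N\langle\nu,\nu\rangle_t .
\end{equation}
In the supremum defining $\Div(t)$ we may assume $\langle\nu,\nu\rangle_t\le2\nu(X)$. Then (\ref{eq:CS}) with $Y=X$ shows that $\nu(X)$ and $\langle\nu,\nu\rangle_t$ are at most $Ct^\kappa$.

Fix $0<\theta\le1$ and let $Y=\{x\in X:|h_t(x)-1|>\theta\}$. The function $h_t$ is $Ct$-Lipschitz on $X$, because it is bounded and $\ln h_t$ is $t$-Lipschitz. For small $c$, the points of a maximal $(c\theta/t)$-separated subset of $Y$ are therefore the centres of disjoint balls of radius $c\theta/(3t)$ on which $|h_t-1|>\theta/2$. So this subset has at most $Ct^\kappa\theta^{-\kappa-1}\eta(t)$ points. By (\ref{eq:CS}) and Lemma \ref{lem:gap},
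\begin{align*}
2\nu(X)-\langle\nu,\nu\rangle_t
&=\langle w_t,w_t\rangle_t-\langle\nu-w_t,\nu-w_t\rangle_t+2\int(1-h_t)\dee\nu\\
&\le\sigma(t)+Ct^\kappa\big(\theta+(\theta^{-\kappa-1}\eta(t))^{1/2}\big).
\end{align*}
Take the supremum over $\nu$, divide by $\sigma(t)$ and average. Letting $T\to\infty$ and then $\theta\to0$ gives (a).

For the remaining claims, note that $g(x,\cdot)$ is a $C$-Lipschitz function of $\ln t$. By the bounds on $u_t$, its average over any window of length $\ell$ in $[1,\infty)$ is within $C/\ell$ of $\kappa$.

Suppose that $\gamma>0$. Each window of length $C/\gamma$ contains a scale with $|g-\kappa|\le\gamma/4$, and hence a window of length $c\gamma$ on which $|g-\kappa|<\gamma/2$. There $\alpha>\gamma/2$ by (\ref{eq:integer}). So $\pi_{[1,T]}(\gamma/2)\ge c\gamma^2$ for large $T$. Theorem \ref{thm:flat} then gives $\ln(3/\bar\eta)\le m\gamma^{-C}$ for large $T$, and (\ref{eq:gap}) gives the stated lower bound. In particular, (a) fails.

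Suppose finally that (c) holds, so that $\kappa\in\Z$. If $|g(x,t)-\kappa|\le\frac12$, then $|g(x,t)-\kappa|\le\alpha(x,t)$ by (\ref{eq:integer}). Otherwise $g(x,\cdot)$ passes through $\kappa\pm\frac12$ within a bounded window to the right of $t$, and $\alpha\ge\frac14$ on a window of length $c$ there. In either case
\[
|g(x,t)-\kappa|\le\alpha(x,t)+C\int_t^{Ct}\alpha(x,r)\frac{\mathrm dr}r .
\]
Since $|\mathcal G\sigma(t)-\kappa|\le C\int|g(x,t)-\kappa|\dee\mu(x)$, the limit of $\mathcal G\sigma$ follows from (c).
\end{proof}

\section{Estimating the Defect and the Drift}\label{sec:samples}

The Main Result applies to a finite data set as it stands. To draw conclusions about the distribution behind the data, the sample size need only be large compared with the spread.

\begin{thm}\label{thm:sample}
Let $x_1,\dots,x_N$ be independent with distribution $\mu$, and let hats denote quantities computed from their empirical measure. Then
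\[
\E|\hat\eta(t)-\eta(t)|\le8\sqrt{\sigma(t)/N},\qquad
\E|\hat\beta(t)-\beta(t)|\le8\sqrt{\sigma(t)/N}.
\]
\end{thm}

\begin{proof}
We drop $t$ from the notation and put $r=\sqrt{\sigma/N}$. Note that $\sigma\ge1$, and that we may assume $r\le1$. Given $x_i=x$, the variable $\hat u(x)$ has bias at most $1/N$ and variance at most $u(x)/N$. Hence
\begin{equation}\label{eq:uhat}
\E\Big|\frac{\hat u(x_i)}{u(x_i)}-1\Big|\le\int\Big(\frac1{Nu}+\frac1{\sqrt{Nu}}\Big)\dee\mu\le2r .
\end{equation}
Let $\tilde h(x)=\frac1N\sum_je^{-t|x-x_j|}/u(x_j)$. Exchanging the order of summation gives
\[
\frac1N\sum_i|\hat h(x_i)-\tilde h(x_i)|\le\frac1N\sum_j\Big|1-\frac{\hat u(x_j)}{u(x_j)}\Big|,
\]
which has mean at most $2r$. Given $x_i=x$, the bias of $\tilde h(x)$ as an estimate of $h(x)$ is $(1/u(x)-h(x))/N$. Its variance is at most $\frac1N\int e^{-t|x-y|}u(y)^{-2}\dee\mu(y)$, whose $\mu$-integral is $r^2$. So $\E|\tilde h(x_i)-h(x_i)|\le3r$. Finally $\int h^2\dee\mu\le\sigma$, because $h\le\sigma$. Thus $\frac1N\sum_i|h(x_i)-1|$ has mean $\eta$ and standard deviation at most $r$. These three errors add up to at most $6r$.

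For the drift, put $B=ub$, $\hat B=\hat u\hat b$ and $\varphi(v)=\min\{1,|v|^2\}$. The function $\varphi$ is $2$-Lipschitz, and $|\varphi(\theta v)-\varphi(v)|\le2|\theta-1|$ for $\theta>0$. Hence
\[
|\varphi(\hat b)-\varphi(b)|\le2|\hat u/u-1|+2|\hat B-B|/u .
\]
Since $|z|^2e^{-|z|}\le1$, the mean square of $\hat B(x)-B(x)$ given $x_i=x$ is at most $2u(x)/N$. With (\ref{eq:uhat}), the right hand side at $x_i$ has mean at most $(4+2\sqrt2)r$. The average $\frac1N\sum_i\varphi(b(x_i))$ has mean $\beta$ and standard deviation at most $r$, which completes the proof.
\end{proof}

\begin{cor}
For each $D$ there is a constant $C$ such that the following holds in every ambient dimension. Let $0<\eps\le1/2$ and $\delta=\eps^C$. Suppose that $X$ is $D$-doubling, $L\ge1/\delta$ and $N\ge\sigma(t_1)/\delta^3$. Consider the test that accepts when the average of $\hat\eta+\hat\beta$ over $I$ is at most $\delta$. With probability at least $0.9$, it rejects if $\pi_I(\eps)>\eps$, and it accepts if the average of $\int\alpha\dee\mu$ over $I$ is at most $\delta^5$.
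\end{cor}

\begin{proof}
The spread increases with $t$. By Theorem \ref{thm:sample} and Markov's inequality, the statistic is within $160\,\delta^{3/2}\le\delta/2$ of $\bar\eta+\bar\beta$ with probability at least $0.9$, provided $C$ is large. On this event, acceptance implies $\bar\eta+\bar\beta\le2\delta$, and hence $\pi_I(\eps)\le\eps$ by Theorem \ref{thm:flat}, again for large $C$. If the average of $\int\alpha\dee\mu$ is at most $\delta^5$, then Theorem \ref{thm:converse} and Jensen's inequality give $\bar\eta+\bar\beta\le\delta/2$, so the test accepts.
\end{proof}

\section{Examples and Optimality}\label{sec:examples}

The proof of Theorem \ref{thm:drift} suggests what the worst case should be: a Cantor set that branches along each of the $m$ coordinate axes in turn.

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For all $m\ge1$, $0<\delta\le1$ and $L>0$, there is a probability measure on $\R^m$ with compact $2$-doubling support such that $\eta(t)\le\delta$ for all $t$, and
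\[
\pi_{[1,e^L]}(1/5)\ge c\min\Big\{1,\ \frac m{\ln(3/\delta)}+\frac mL\Big\}.
\]
\end{thm}

\begin{proof}
Let $e_0,\dots,e_{m-1}$ be the standard basis, with indices read modulo $m$. For $0<\rho\le1/4$ and $K\in\{m,\infty\}$, let $\mu$ be the distribution of
\[
\sum_{0\le j<K}\chi_j\rho^je_j,
\]
where the digits $\chi_j$ are independent and uniform in $\{0,1\}$.

Two points whose digits first differ at place $k$ are at a distance between $\frac23\rho^k$ and $\frac43\rho^k$. Given $r$, let $k\ge0$ be least with $\frac23\rho^k\le2r$. The points of $X\cap B(x,2r)$ agree with $x$ before place $k$. Dividing them according to digit $k$ gives at most two sets, each of diameter at most $\frac43\rho^{k+1}\le r$. So $X$ is $2$-doubling.

Let $t=v\rho^{-k}$ with $1\le v\le2$ and $0\le k<K$, and fix $x\in X$. The points that first differ from $x$ at place $k$ have mass $2^{-k-1}$ and satisfy $|z|=v+O(\rho)$. Those that agree with $x$ up to and including place $k$ have the same mass and satisfy $|z|=O(\rho)$. Those that first differ at place $k-i$ have $2^i$ times this mass and satisfy $|z|\ge\frac23\rho^{-i}$. Therefore
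\[
g(x,t)=\frac{v}{1+e^v}+o(1)\qquad\text{as }\rho\to0,
\]
uniformly in $x$, $v$, $k$, $K$ and $m$. The main term lies in $(0.23,0.28)$. By (\ref{eq:integer}), there is an absolute $\rho_0\le1/4$ such that, for $\rho\le\rho_0$,
\begin{equation}\label{eq:bad}
\alpha(x,t)>1/5\qquad\text{for all }x\in X\text{ and }t\in\bigcup_{0\le k<K}[\rho^{-k},2\rho^{-k}].
\end{equation}

First take $K=m$ and $\rho=\rho_0$. Then $X$ is the vertex set of a box, so $u_t$ is constant on $X$ and $\eta\equiv0$. By (\ref{eq:bad}), the proportion is at least $c\min\{1,m/L\}$.

Now take $K=\infty$. For two distinct points, let $\omega_j\in\{0,1\}$ record whether their digits differ at place $j$, and let $k$ be the first place where they do. Put
\[
r(\omega)=\Big(\sum_{j=k}^{k+m-1}\omega_j\rho^{2j}\Big)^{1/2},\qquad\theta=\tfrac43\rho^m\le\tfrac13 .
\]
Any $m$ consecutive $e_j$ are orthonormal, so the distance between the points lies between $(1-\theta)r(\omega)$ and $(1+\theta)r(\omega)$. When one point is fixed and the other has distribution $\mu$, the distribution of $\omega$ does not depend on the fixed point. Hence $u_t(y)\le u_{t'}(x)$ for all $x,y\in X$, where $t'=t(1-\theta)/(1+\theta)$. This means that $\Delta_t\le\int_{t'}^tg(x,s)\dee s/s$. By Lemma \ref{lem:liouville} and (\ref{eq:M}),
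\[
\eta(t)\le2\,\E_t(\Delta_t)_+\le C_4\rho^m
\]
for an absolute constant $C_4\ge3$. Take $\rho=\min\{\rho_0,(\delta/C_4)^{1/m}\}$. Then $\eta\le\delta$, and by (\ref{eq:bad}) the proportion is at least
\[
\frac{\ln2}{\ln(1/\rho)}\ge c\min\Big\{1,\frac m{\ln(3/\delta)}\Big\}.
\]
The better of the two examples gives the result.
\end{proof}

Rescaling moves the window $[1,e^L]$ to any other window of length $L$, so this completes the proof of the Main Result.

\begin{rem}
In infinite dimensions even a vanishing defect can mislead. Consider the closed curve $\theta\mapsto\sqrt{2/\pi}\,\mathbf 1_{[\theta,\theta+\pi]}$ in $L^2(\R/2\pi\Z)$, a periodic form of the Wiener spiral, with $\theta$ uniform. A ball of radius $r\le2$ centred on the curve has mass $r^2/4$, exactly as on the unit sphere in $\R^3$. The curve and the sphere therefore have the same spread and the same local spread dimension at every scale, and both have zero defect. Their topological dimensions are one and two.
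\end{rem}

\begin{thebibliography}{99}

\bibitem{Choi}
U~Jin Choi.
\newblock Manifold hypothesis: Conditional certificates and consistent intrinsic dimension estimation.
\newblock arXiv:2609.21311, 2026.

\bibitem{CGLT}
Vasilis Chousionis, John Garnett, Triet Le, and Xavier Tolsa.
\newblock Square functions and uniform rectifiability.
\newblock {\em Transactions of the American Mathematical Society}, 368, 2016. arXiv:1401.3382.

\bibitem{Dunne}
Kevin Dunne.
\newblock Metric space spread, intrinsic dimension and the manifold hypothesis.
\newblock arXiv:2308.01382, 2023.

\bibitem{FMN}
Charles Fefferman, Sanjoy Mitter, and Hariharan Narayanan.
\newblock Testing the manifold hypothesis.
\newblock {\em Journal of the American Mathematical Society}, 29:983--1049, 2016.

\bibitem{Huntsman}
Steve Huntsman.
\newblock Diversity enhancement via magnitude.
\newblock arXiv:2201.10037, 2022.

\bibitem{KP}
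Bernd Kirchheim and David Preiss.
\newblock Uniformly distributed measures in Euclidean spaces.
\newblock {\em Mathematica Scandinavica}, 90:152--160, 2002.

\bibitem{Leinster}
Tom Leinster.
\newblock The magnitude of metric spaces.
\newblock {\em Documenta Mathematica}, 18:857--905, 2013.

\bibitem{Marstrand}
John~M. Marstrand.
\newblock The $(\varphi,s)$ regular subsets of $n$-space.
\newblock {\em Transactions of the American Mathematical Society}, 113:369--392, 1964.

\bibitem{Meckes}
Mark~W. Meckes.
\newblock Positive definite metric spaces.
\newblock {\em Positivity}, 17:733--757, 2013.

\bibitem{Nimer}
A.~Dali Nimer.
\newblock Uniformly distributed measures have big pieces of Lipschitz graphs locally.
\newblock arXiv:1603.03415, 2016.

\bibitem{Pigati}
Alessandro Pigati.
\newblock Gaussian rigidity and width of measures, with an application to Preiss's theorem.
\newblock arXiv:2610.20385, 2026.

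\bibitem{Preiss}
David Preiss.
\newblock Geometry of measures in $\R^n$: distribution, rectifiability, and densities.
\newblock {\em Annals of Mathematics}, 125:537--643, 1987.

\bibitem{TolsaAlpha}
Xavier Tolsa.
\newblock Uniform rectifiability, Calder\'on--Zygmund operators with odd kernel, and quasiorthogonality.
\newblock {\em Proceedings of the London Mathematical Society}, 98:393--426, 2009.

\bibitem{Tolsa}
Xavier Tolsa.
\newblock Uniform measures and uniform rectifiability.
\newblock {\em Journal of the London Mathematical Society}, 92:1--18, 2015. arXiv:1310.0658.

\bibitem{Willerton}
Simon Willerton.
\newblock Spread: A measure of the size of metric spaces.
\newblock {\em International Journal of Computational Geometry \& Applications}, 25:207--225, 2015. arXiv:1209.2300.

\end{thebibliography}

\appendix
\section{A Vectorised Algorithm}

For points $x_1,\dots,x_N$ with the uniform measure, let $Z_{ij}=e^{-t|x_i-x_j|}$. The spread weight of $x_i$ is $w_i=1/\sum_jZ_{ij}$. Then $h_t(x_i)=(Zw)_i$ and $P_t(x_i,\{x_j\})=w_iZ_{ij}$. Substituting these into the definitions gives the following function, where the rows of \texttt{X} are the points and \texttt{dist} is their distance matrix.

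\begin{verbatim}
import numpy as np

def flatness_statistics(X, dist, t):
    Z = np.exp(-t*dist)
    w = 1/Z.sum(axis=1)
    b = t*(w[:, None]*(Z@X) - X)
    defect = np.mean(np.abs(Z@w - 1))
    drift = np.mean(np.minimum(1, (b**2).sum(axis=1)))
    local_dimension = t*w*(dist*Z).sum(axis=1)
    return defect, drift, local_dimension
\end{verbatim}

\end{document}
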